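# End-to-End Learning Is Worth a Bounded Number of Samples in the Big Data Newsvendor Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much any end-to-end method can gain over Estimate-Then-Optimize (ETO) in the feature-based newsvendor problem with Gaussian features and a well-specified linear demand model. We prove that the gain is worth at most a bounded number of observations. The bound depends only on the critical ratio, and not on the dimension, the sample size, the signal-to-noise ratio or the structure of the coefficients. For every prior with finite mean, a cost-blind linear forecast with a constant safety stock does at least as well as every learner, given a random number of extra observations with bounded mean. Further, every learner is dominated at all parameter values by one that uses a fixed number of extra observations and outputs an affine rule. Neither comparison has an error term. At the minimax point of the proportional regime, the gain over least squares with an inflated safety stock is asymptotically $\kappa^2/2$ observations, where $\kappa$ is the safety factor.

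## 1 Introduction

A firm that orders inventory from data can forecast demand and then optimize, or it can train its ordering rule directly on the cost it will pay [2, 3, 4]; see [5] for a survey. The second route is harder to build and must be retrained when the costs change. How much can it gain?

Under correct specification and in fixed dimension, the evidence favors ETO. It has faster rates in contextual linear optimization [6] and asymptotically smaller regret in the stochastic order [7]. Relatedly, perturbing empirical optimization gives at most second-order gains without side information [8]. Qiao and Murthy [1] take the comparison to high dimensions. For the Gaussian linear newsvendor with $n/p\to\delta>1$, they compute the limiting regrets of unregularized ETO, Integrated-Learning-Optimization (ILO) and Direct Policy Optimization (DPO). Their numerical results favor ETO, and suggest that the downstream cost is best used only for model selection.

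These results compare particular methods. They leave open whether a better end-to-end method, such as a nonlinear policy that exploits structure in the coefficients, could keep a real advantage. Some advantage certainly exists, since plug-in rules are suboptimal in finite samples [9, 10, 11]. The Bayes-optimal order is a quantile of the posterior predictive law at each context. It is typically nonlinear in the context, in a way that depends on the costs.

This paper bounds that advantage over *all* learners in the model of [1]. We measure it in extra observations, as in the deficiency of Hodges and Lehmann [12], and show that it is bounded by a function of the critical ratio alone. The costs therefore need to enter only at the last step, through one scalar safety stock.

The closest statistical precedent is Komaki's expansion [13], in which the Bayes predictive density improves on a plug-in density at second order. That result concerns logarithmic loss, fixed dimension and a fixed smooth prior. In high dimensions, Reeves and Pfister [14] control the non-Gaussianity of predictive laws through the information in one more measurement, for i.i.d. priors and with vanishing error terms. We are not aware of an earlier exact domination result that is uniform over dimensions and priors. One step of our proof adapts the influence-matrix argument of Diakonikolas et al. [15].

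## 2 The Feature-based Newsvendor Model & Learning Approaches

As in [1], after rescaling the features, demand is

$$D=\theta_0+\theta^\top X+\varepsilon,\qquad X\sim\mathcal N(0,I_p),\quad \varepsilon\sim\mathcal N(0,\sigma^2)\ \text{independent}.$$

The parameter $\omega=(\theta_0,\theta,\sigma)\in\Omega=\mathbb R\times\mathbb R^p\times(0,\infty)$ is unknown. With holding cost $h>0$ and back-order cost $b>0$, an ordering rule $w:\mathbb R^p\to\mathbb R$ costs

$$R_\omega(w)=E\,L_{nv}(w(X)-D),\qquad L_{nv}(t)=ht^++b(-t)^+ .$$

Let $\phi,\Phi$ be the standard normal density and CDF, and put

$$\tau=\frac b{b+h},\qquad \kappa=\Phi^{-1}(\tau),\qquad \rho=\frac{b+h}{\min\{b,h\}}\ge2 .$$

**End-to-end learners.** A *learner* is any measurable, possibly randomized, map from a dataset $\mathcal D$ of $n$ independent observations to an ordering rule. Its *cost at $\omega$* is the expectation of $R_\omega$ over $\mathcal D$. This covers ILO and DPO with any policy class, regularizer and tuning. It also covers all versions of ETO.

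**Residual-based ETO.** Let $\pi$ be a prior on $\Omega$. All priors below have finite mean. The estimation stage returns the slope with the smallest expected out-of-sample error deviation, and one error distribution pooled over all contexts:

$$\hat\theta=\arg\min_{\beta}E_\pi\Big[\sqrt{\sigma^2+\|\theta-\beta\|^2}\ \Big|\ \mathcal D\Big],\qquad \hat F(t)=P_\pi\big(D-\hat\theta^\top X\le t\mid\mathcal D\big).\tag{1}$$

This stage does not see $b$ or $h$. The prior acts as the regularizer: for an isotropic Gaussian prior and known $\sigma$, $\hat\theta$ is a ridge estimate. The optimization stage orders

$$w(x)=\hat\theta^\top x+\hat F^{-1}(\tau).\tag{2}$$

Combining a point forecast with pooled residuals is standard; see [16].

We write $\mathrm{ETO}_n$ for the $\pi$-average cost of (2) with $n$ observations. We write $\mathrm{OPT}_n$ for the smallest $\pi$-average cost of any learner, and $\mathrm{AFF}_n$ for the smallest among learners that output affine rules. Thus $\mathrm{OPT}_n\le\mathrm{AFF}_n\le\mathrm{ETO}_n$.

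## 3 Dimension-Free Bounds on the Value of End-to-End Learning

Below, $\rho^{O(1)}$ means a power of $\rho$ with an absolute exponent.

**Theorem 1.** *There are an integer $m$ and a constant $C_*$, depending only on $\rho$ and at most $\rho^{O(1)}$, such that the following hold for all $p\ge1$ and $n\ge0$.*

*(a) For every prior,*

$$\boxed{\ \mathrm{ETO}_n-\mathrm{OPT}_n\ \le\ C_*\,\big(\mathrm{OPT}_n-\mathrm{OPT}_{n+m}\big).\ }$$

*(b) Let $N/m$ be geometric on $\{0,1,\dots\}$ with mean $C_*$, independent of everything else. For every prior, $E\,\mathrm{ETO}_{n+N}\le\mathrm{OPT}_n$.*

*(c) For every compact $\Theta\subset\Omega$ and every learner using $n$ observations, there is a prior on $\Theta$ for which ETO with $n+N$ observations costs no more than that learner at every $\omega\in\Theta$.*

The prior may be sparse, discrete, heavy-tailed or multimodal, and it may couple $\theta$ with $\sigma$. No relation between $n$ and $p$ is needed. In (a) and (b), one estimate (1) serves all cost ratios with $\rho$ below a given bound. In (c), the prior depends on the competing learner.

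To see the strength of (a), let $\mathcal R_n^*=\mathrm{OPT}_n-(b+h)\phi(\kappa)E_\pi\sigma$ be the optimal regret. Summing (a) gives

$$\sum_{j\ge n}\big(\mathrm{ETO}_j-\mathrm{OPT}_j\big)\le C_*m\,\mathcal R_n^* .$$

Averaged over sample sizes in $[n,2n)$, the advantage of the best end-to-end method is thus an $O(1/n)$ fraction of $\mathcal R_n^*$. This holds for every prior, whether or not a limiting formula for the regret is known.

If the affine rule may depend on the costs, neither randomization nor compactness is needed.

**Theorem 2.** *Let $m$ be as in Theorem 1. For every learner using $n$ observations, there is a learner using $n+m$ observations that outputs an affine rule and costs no more at every $\omega\in\Omega$.*

The mechanism is as follows. Consider a rule whose nonlinear part has small relative size $\sqrt q$. It pays a curvature cost of order $q$. Its gain is at most of order $\sqrt q\,u^\top Au$, where $u$ is the normalized coefficient error and $A\succeq0$ has *Frobenius* norm at most one. A gradient step of size $K\sqrt q$, preconditioned by $A$ and computed from $m$ observations, gains $K$ times as much. Its sampling cost is of order $K^2q/m$ in every dimension. Most of the proof goes into making this exact, for arbitrary rules and at all scales at once.

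## 4 How Many Extra Observations Are Needed?

The constants in Theorem 1 cover the worst case. In the regime of [1], the exchange rate can be computed, and it is small.

**Theorem 3.** *Let $\sigma$ be known and $n/p\to\delta\in(1,\infty)$. The minimax cost $M_n$, over all learners and all $(\theta_0,\theta)$, converges to $(b+h)\sigma\phi(\kappa)(1-1/\delta)^{-1/2}$. For fixed $k\ge0$, least squares on $n+k$ observations with safety stock $\kappa\sigma(1-p/(n+k))^{-1/2}$ has, at every parameter, cost*

$$M_n\Big[1+\Big(\frac{\kappa^2}2-k+o(1)\Big)\frac{p}{2n(n-p)}\Big].$$

So for large $n$, two extra observations let least squares beat the minimax learner at a 95% service level, and three suffice at 99%. The safety stock must reflect the out-of-sample error. The unregularized ETO rule in [1] has limiting safety stock $\kappa\sigma$, which is suboptimal at first order unless $b=h$.

The dependence on $\rho$ and the randomization in Theorem 1(b) are both necessary.

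**Proposition 4.** *(i) If $E\,\mathrm{AFF}_N\le\mathrm{OPT}_0$ for all priors, where $N$ is fixed or independently random, then $EN\ge\kappa^2/2$.*

*(ii) If $\kappa\ge1$, then for every fixed $k\ge1$ there is a prior with $\mathrm{ETO}_k>\mathrm{OPT}_0$.*

Since $\kappa^2/2\sim\log\rho$, the worst-case number of extra observations is at least logarithmic and at most polynomial in $\rho$. We leave its exact growth open. Our results concern statistical rather than computational efficiency, and they do not cover non-Gaussian features or misspecified demand.

## A Proofs for Theorems 1 and 2

### A.1 Setup and Two Comparison Inequalities

Normalize $b+h=1$, so that $L_{nv}(w-D)=(D-w)^++h(w-D)$. We often write $R$ for $R_\omega$. It is convex, and $|R(w)-R(w')|\le E|w-w'|$.

The letters $c,C$ denote positive constants that depend only on $\rho$, satisfy $1/c,\,C\le\rho^{O(1)}$, and may change between lines. For functions, $\|\cdot\|$ is the Gaussian $L^2$ norm. We identify an affine rule $L(x)=\mu+y^\top x$ with the vector $(\mu,y)$, whose Euclidean norm is $\|L\|$.

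Subtracting a fixed affine function from the demand and from all rules preserves the model, the costs and the ETO procedure. We call this *recentering*.

**Proposition 5.** *There is $m\le C$ with the following property. Let $w$ be integrable, with $E|w|\le E|w-L|$ for all affine $L$. Then some affine rule $\hat L$, computed from $m$ observations, satisfies*

$$R_\omega(w)-E\,R_\omega(\hat L)\ \ge\ c\,\big[R_\omega(0)-2R_\omega(w)+R_\omega(2w)\big]\qquad\text{for all }\omega\in\Omega.$$

**Proposition 6.** *For every prior, $\mathrm{ETO}_0-\mathrm{AFF}_0\le C\,(\mathrm{AFF}_0-\mathrm{AFF}_3)$.*

These are proved in Appendices C and D. We may take $m\ge3$.

### A.2 Proof for Theorem 1

(a) Let $w$ attain $\mathrm{OPT}_0$. It is the predictive $\tau$-quantile given $X$, and it is integrable because its cost is finite. Recenter at its best affine approximation in $L^1$, and integrate Proposition 5 against $\pi$. Since $\int R(2w)\,d\pi\ge\mathrm{OPT}_0$ and $\int R(0)\,d\pi\ge\mathrm{AFF}_0$,

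$$\mathrm{OPT}_0-\mathrm{AFF}_m\ \ge\ c\,(\mathrm{AFF}_0-\mathrm{OPT}_0)\ \ge\ 0.\tag{3}$$

Proposition 6, the bounds $\mathrm{AFF}_3\ge\mathrm{AFF}_m\ge\mathrm{OPT}_m$, and (3) give

$$\mathrm{ETO}_0-\mathrm{OPT}_0\le C(\mathrm{OPT}_0-\mathrm{OPT}_m)+(C+1)(\mathrm{AFF}_0-\mathrm{OPT}_0)\le C_*(\mathrm{OPT}_0-\mathrm{OPT}_m).$$

Apply this to the posterior after $n$ observations and take expectations.

(b) By (a), $E\,\mathrm{ETO}_{n+N}\le E[(1+C_*)\mathrm{OPT}_{n+N}-C_*\mathrm{OPT}_{n+N+m}]$. Since $P(N=jm)=C_*^j/(1+C_*)^{j+1}$, the right side telescopes to $\mathrm{OPT}_n$.

(c) Let $\mathcal C_\omega$ be the set of priors on $\Theta$ for which ETO with $n+N$ observations costs no more at $\omega$ than the given learner. This set is weakly closed. Indeed, likelihoods are positive and continuous on $\Theta$, so the posterior is continuous in the prior. The slope and intercept in (2) are bounded and, being unique minimizers, continuous in the posterior. Bounded convergence then applies.

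By (b), every finitely supported prior lies in $\mathcal C_\omega$ for some $\omega$ in its support. The KKM lemma [17] states that closed sets indexed by the vertices of a simplex have a common point if each face is covered by the sets indexed by its vertices. Hence any finitely many $\mathcal C_\omega$ intersect. The priors on $\Theta$ form a compact set, so all of them intersect. ∎

### A.3 Proof for Theorem 2

Let $V(\omega)$ be the cost of the given learner. Choose $\omega_1,\omega_2,\dots$ so that the points $(\omega_i,V(\omega_i))$ are dense in the graph of $V$ over $\{V<\infty\}$.

Applying (3) to posteriors gives $\mathrm{AFF}_{n+m}\le\mathrm{OPT}_n$ for every prior. Consider the vectors in $\mathbb R^k$ that bound from above the costs at $\omega_1,\dots,\omega_k$ of some affine learner with $n+m$ observations. They form a convex, upward closed set. Its closure contains $(V(\omega_i))_{i\le k}$, since a separating hyperplane would give a prior with $\mathrm{AFF}_{n+m}>\mathrm{OPT}_n$. So some affine learner $\hat L_k$ costs at most $V(\omega_i)+1/k$ at each $\omega_i$, $i\le k$.

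The cost grows linearly in $\|L\|$, so $(\hat L_k)$ is bounded in $L^1$ under $\omega_1$. By Komlós' theorem [18], an $L^1$-bounded sequence has a subsequence whose Cesàro means converge almost surely. Call the limit $\hat L$. The data laws are mutually equivalent, so convexity and Fatou's lemma show that $\hat L$ costs at most $V(\omega_i)$ at every $\omega_i$. By Fatou's lemma again, the cost of $\hat L$ is lower semicontinuous in $\omega$. Density in the graph extends the bound to all $\omega$. ∎

## B Gaussian Tools

For $\omega\in\Omega$ define

$$S=\sqrt{\sigma^2+\|\theta\|^2},\qquad u=\theta/S,\qquad z=-\theta_0/S,\qquad d=P(D>0)-h,\qquad f=\phi(z).$$

The negative gradient of $R$ over affine rules, at $0$, is

$$g=E\big[(1\{D>0\}-h)(1,X)\big]=(d,fu),\qquad\|g\|\le1.$$

The function $\phi\circ\Phi^{-1}$ is nonnegative and concave on $[0,1]$, and $\Phi(z)=\tau-d$. Therefore

$$\phi(\kappa)\ge c,\qquad |f/\phi(\kappa)-1|\le\rho|d|,\qquad\text{and so}\qquad 1\le C(d^2+f^2).\tag{4}$$

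As in [1], let $\ell(\mu,s)=E\,L_{nv}(\mu+sZ)$ with $Z\sim\mathcal N(0,1)$. Its second derivative in $\mu$ is $\phi(\mu/s)/s$. Its minimum over $\mu$ is $s\phi(\kappa)$, attained at $\mu=\kappa s$.

**Lemma 7.** *For affine $L=(\mu,y)$ with $\|L\|\le S/4$, and any affine $L'$,*

$$R(L+L')-R(0)\le-g^\top(L+L')+\frac f{2S}\|L\|^2+\frac CS\Big(|u^\top y|\,\|L\|+\frac{\|L\|^3}S+\|L\|\|L'\|+\|L'\|^2\Big).$$

*Proof.* We have $R(L)=\ell\big(\mu-\theta_0,\sqrt{\sigma^2+\|\theta-y\|^2}\big)$. For $j=1,2,3$, the $j$-th derivatives of $\ell$ are bounded by $Cs^{1-j}$. Hence those of $R$ have norm at most $CS^{1-j}$ on the ball of radius $S/2$. The Hessian form of $R$ at $0$ is

$$\frac fS\,E[L(X)^2\mid D=0]=\frac fS\big[(\mu+z\,u^\top y)^2+\|y\|^2-(u^\top y)^2\big]\le\frac fS\|L\|^2+\frac CS|u^\top y|\,\|L\|.$$

If $\|L'\|\le S/4$, apply Taylor's theorem from $0$ to $L$ and then from $L$ to $L+L'$. Otherwise, replace the second step by $R(L+L')-R(L)+g^\top L'\le2\|L'\|\le8\|L'\|^2/S$. ∎

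**Lemma 8.** *Let $\nu$ be a finitely supported probability on $\Omega$, and $F_\nu=\|\int uu^\top d\nu\|_F$. If $\mathrm{Var}_\omega\,\zeta_\omega(D)\le v^2$ for each $\omega$, then for every $\psi\in L^2$,*

$$\int\big|\mathrm{Cov}_\omega(\psi(X),\zeta_\omega(D))\big|\,d\nu\le v\Big(\sqrt{F_\nu}\,\|E[X\psi]\|+F_\nu\|\psi\|\Big).$$

*Proof.* Changing the signs of the $\zeta_\omega$ removes the absolute values. Expand $\zeta_\omega(D)$ in orthonormal Hermite polynomials of $(D-\theta_0)/S$, with coefficients $a_j(\omega)$. Let $G_{j,\omega}(X)$ be the conditional expectation of the $j$-th polynomial given $X$. Then $G_{1,\omega}=u^\top X$, and $E[G_{j,\omega}G_{j',\omega'}]=1\{j=j'\}(u^\top u')^j$.

The term $j=1$ contributes at most $v\int|u^\top E[X\psi]|\,d\nu\le v\sqrt{F_\nu}\,\|E[X\psi]\|$. For the remaining terms, use Cauchy–Schwarz and

$$\Big\|\int\sum_{j\ge2}a_jG_{j,\omega}\,d\nu\Big\|^2\le v^2\iint(u^\top u')^2\,d\nu\,d\nu=v^2F_\nu^2.\qquad∎$$

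## C Proof for Proposition 5

### C.1 Setup and Goal

Let $r=E|w|$. If $r=0$, take $\hat L=0$; so assume $r>0$. We construct one affine rule for parameters with $S\lesssim r$ and another for $S\gg r$, and let the data choose between them.

Put $\chi_t=1\{0<t<w\}-1\{w<t<0\}$. Then $\int\|\chi_t\|^2dt=r$, and

$$R(w)-R(0)=\int_{\mathbb R}E\big[\chi_t(X)\,(h-1\{D>t\})\big]\,dt.\tag{5}$$

For $s>0$, let $w_s$ be $w$ clipped to $[-s,s]$. Let $L_s=(\mu_s,y_s)$ be the $L^2$ projection of $w_s$ on affine functions, and put

$$q(s)=E\min\{w^2/s^2,\ |w|/s\},\qquad \xi_s=E|w-w_s|.$$

The function $q(s)$ is nonincreasing, $s^2q(s)$ is nondecreasing, and

$$s^2q(s)=\|w_s\|^2+s\xi_s,\qquad q(s)\le r/s\le\sqrt{q(s)}+q(s).\tag{6}$$

### C.2 Small Residual Scale

**Lemma 9.** *Let $B\ge1$ and $m\ge CB^{16}$. There is an affine rule $\tilde L$, computed from $m$ observations, such that $E\,R(\tilde L)\le CS$ for all $\omega$, and $E\,R(\tilde L)\le R(w)-cr/B$ whenever $S\le Br$.*

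*Proof.* We use an influence matrix, following [15]. Let $\Pi_k$ be the projection on polynomials of degree at most $k$. The matrix

$$\int E\big[\nabla\Pi_k\chi_t\,(\nabla\Pi_k\chi_t)^\top\big]\,dt$$

has trace at most $kr$. Its eigenvectors with eigenvalue above $r/k$ therefore span a space $\mathcal V$ of dimension at most $k^2$. Write $\theta=\theta_{\mathcal V}+\theta_\perp$, and put

$$S_\perp^2=\sigma^2+\|\theta_\perp\|^2,\qquad L^*=(\theta_0+\kappa S_\perp,\ \theta_{\mathcal V}).$$

Then $R(L^*)=\phi(\kappa)S_\perp$.

Let $\tilde L$ be the least squares fit of $D$ on $(1,X_{\mathcal V})$, plus $\kappa$ times the residual standard deviation. This is a well-specified Gaussian regression with noise variance $S_\perp^2$. For $m\ge2k^2+4$ we thus have $E\|\tilde L-L^*\|\le CkS/\sqrt m$, and so

$$E\,R(\tilde L)\le\phi(\kappa)S_\perp+CkS/\sqrt m.\tag{7}$$

Now let $S\le Br$. Obtain $D'$ from $D$ by replacing $\theta_\perp^\top X$ with an independent copy. Let $T$ average a function of $X$ along the direction of $\theta_\perp$, with $T=I$ if $\theta_\perp=0$. Applying (5) to both demands,

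$$E\,L_{nv}(w-D')-R(w)=\int E\big[(I-T)\chi_t\cdot1\{D>t\}\big]\,dt.\tag{8}$$

We split the right side by Hermite degree in $(X,\varepsilon)$, noting that $T$ commutes with $\Pi_k$.

*Degrees at most $k$.* The Gaussian Poincaré inequality and $\theta_\perp\perp\mathcal V$ give $\int\|(I-T)\Pi_k\chi_t\|^2dt\le r/k$. Also $\int\mathrm{Var}(1\{D>t\})\,dt\le S$. The contribution is at most $\sqrt{rS/k}$.

*Degrees above $k$.* Let $D''$ be a jointly Gaussian copy of $D$ with correlation $1-1/k$. Since $1-(1-1/k)^j\ge1/2$ for $j>k$,

$$\int\|(I-\Pi_k)1\{D>t\}\|^2dt\le\int E\big(1\{D>t\}-1\{D''>t\}\big)^2dt=E|D-D''|\le S\sqrt{2/k}.$$

The contribution is at most $2\sqrt{rS}\,k^{-1/4}$.

Hence (8) is at most $3r\sqrt B\,k^{-1/4}$.

Given $X$, the demand $D'$ is Gaussian with standard deviation $S_\perp$ and optimal order $L^*(X)$. Put $W=w-L^*$. Since $\phi\ge c$ on $[\kappa-1,\kappa+1]$,

$$E\,L_{nv}(w-D')-\phi(\kappa)S_\perp\ge c\,E\min\{W^2/(Br),\ |W|\}\ge cr/(4B).$$

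The last step uses $E|W|\ge r$ and the last inequality in (6), applied to $W$ at scale $Br$. Take $k=\lceil CB^6\rceil$ and $m\ge CB^{16}$, and compare with (7). ∎

### C.3 Large Residual Scale

Let $a=\phi(\kappa)/300$. Call $s$ *dyadic* if it is an integer power of $2$, and put $\Omega_s=\{\omega:s\le aS<2s\}$. In this subsection fix a dyadic $s\ge r$, and write $q=q(s)\le1$. Call $\omega$ *regular* if $|d|\le1/(2\rho)$. By (4), a regular $\omega$ has $f\ge\phi(\kappa)/2$, and hence $|z|\le C$.

Define the curvature term

$$J=E\int_0^{w(X)}\big[\Phi(z+t/S)-\Phi(z)\big]\,dt\ \ge0,$$

and let $J'$ be the same quantity for $2w$. On $\Omega_s$ we have $J'\le2sq$. Define remainders $\mathcal E,\mathcal E'$ by

$$R(w)-R(0)=-g^\top L_s+J+\mathcal E,\qquad R(2w)-R(0)=-2g^\top L_s+J'+\mathcal E'.\tag{9}$$

**Lemma 10.** *There is $c_0\ge c$ such that $J\ge\frac f{2S}\|L_s\|^2+c_0\,sq-Csq\,d^2$ on $\Omega_s$.*

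*Proof.* An affine $L$ satisfies $EL^4\le3\|L\|^4$, so $\|L\|\le2E|L|$ by Hölder's inequality. The hypothesis on $w$ then gives

$$\|L_s\|\le4E|w-L_s|\le4\big(\|w_s-L_s\|+\xi_s\big).$$

Since $\xi_s\le s$, (6) yields $s^2q\le33\big(\|w_s-L_s\|^2+s\xi_s\big)$.

The function $t\mapsto\Phi(z+t/S)$ is increasing, with derivative at least $(f-a)/S$ on $[-s,s]$. Therefore

$$J\ge\frac{f-a}{2S}\big(\|w_s\|^2+2s\xi_s\big)\ge\frac f{2S}\|L_s\|^2+\Big(\frac f{66}-a\Big)\frac{s^2q}S.$$

For regular $\omega$, the last term is at least $c_0sq$. Otherwise it is at least $-sq$, and $d^2\ge c$. ∎

For dyadic $s'$ let $\Lambda(s')=\max\{s'/s,\ s/s'\}$. With $\Lambda=\Lambda(s')$, we have $|w_{s'}-w_s|\le\Lambda s\,1\{|w|>s/\Lambda\}$, and this event has probability at most $\Lambda^2q$. Hölder's inequality against affine functions gives

$$\|L_{s'}-L_s\|\le C\Lambda(s')^3\,s\,q^{3/4}.\tag{10}$$

Collect the error terms in

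$$\mathrm{Err}=|\mathcal E|+|\mathcal E'|+\sqrt q\,|u^\top y_s|+\sum_{s'\text{ dyadic}}\Lambda(s')^{-4}\,|g^\top(L_{s'}-L_s)|.$$

The next lemma is the step that removes the dimension.

**Lemma 11.** *For $\eta\in(0,1)$ there is a matrix $P_s\succeq0$, with $\|P_s\|_F\le\sqrt2$, such that*

$$\mathrm{Err}\le\eta\,sq+\frac C\eta\,s\sqrt q\ g^\top P_sg\qquad\text{for all }\omega\in\Omega_s.$$

*Proof.* Let $\nu$ be a finitely supported probability on $\Omega_s$, and put $G=F_\nu+\int d^2\,d\nu$. We first show that

$$\int\mathrm{Err}\,d\nu\le Cs\big(\sqrt q\,G+q^{3/4}\sqrt G\big).\tag{11}$$

The last two terms of $\mathrm{Err}$ obey this bound. This follows from (10), $\|y_s\|\le s\sqrt q$, and the inequalities $\int|u^\top y|\,d\nu\le\|y\|\sqrt G$ and $\int|g^\top L|\,d\nu\le\|L\|\sqrt G$.

Consider $\mathcal E$. For nonregular $\omega$, (6) and (9) give

$$|\mathcal E|\le2r+\|L_s\|\le5s\sqrt q\le Cs\sqrt q\,d^2.$$

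For regular $\omega$, put $\zeta_t=1\{D>t\}-1\{|t|\le s\}1\{D>0\}$. Splitting the expectation in (5) into a product of means and a covariance gives

$$\mathcal E=-d\,E[w-w_s]-\mathrm{Cov}\big(w_s-L_s,\ 1\{D>0\}\big)-\int\mathrm{Cov}(\chi_t,\zeta_t)\,dt.$$

We bound the $\nu$-integral of the absolute value of each term over the regular parameters. When using Lemma 8, we set $\zeta_\omega=0$ at the other parameters.

The first term contributes at most $sq\sqrt G$. The second contributes at most $s\sqrt q\,F_\nu$, because $E[X(w_s-L_s)]=0$.

For the third, let $p_t=P(|w|>|t|)$. Then $\|\chi_t\|\le p_t^{1/2}$, and $\|E[X\chi_t]\|\le Cp_t^{7/8}$ by Hölder's inequality. With $x=|t|/s$:

- If $x\le1$, then $\mathrm{Var}\,\zeta_t\le x$ and $p_t\le\min\{1,q/x^2\}$.
- If $x>1$, then $\mathrm{Var}\,\zeta_t\le ED^4/t^4\le C/x^4$ and $p_t\le q$.

By Lemma 8, the range $x\le1$ contributes at most

$$Cs\int_0^1\sqrt x\,\Big(\sqrt{F_\nu}\,\min\{1,q/x^2\}^{7/8}+F_\nu\frac{\sqrt q}x\Big)dx\le Cs\big(q^{3/4}\sqrt{F_\nu}+\sqrt q\,F_\nu\big).$$

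The range $x>1$ contributes at most $Cs(q^{7/8}\sqrt{F_\nu}+\sqrt q\,F_\nu)$.

The same argument applied to $(2w,2s)$ bounds $\mathcal E'$, since this substitution doubles $L_s$ and preserves $q$. This proves (11).

The right side of (11) is at most $\eta sq+(C/\eta)s\sqrt q\,G$. Moreover,

$$F_\nu=\max_{A\in\mathcal A}\int u^\top Au\,d\nu,\qquad\mathcal A=\{A\succeq0:\|A\|_F\le1\}.$$

By the minimax theorem, for each finite subset of $\Omega_s$ some $A\in\mathcal A$ satisfies

$$\mathrm{Err}\le\eta sq+(C/\eta)\,s\sqrt q\,(d^2+u^\top Au)$$

on that subset. By compactness of $\mathcal A$, one $A$ works on all of $\Omega_s$. Take $P_s=\mathrm{diag}(1,A)$. Since $u^\top Au\le1$, (4) gives $d^2+u^\top Au\le C(d^2+f^2u^\top Au)=C\,g^\top P_sg$. ∎

### C.4 The Dominating Rule

We will fix constants $\eta$, $K\ge1$, $K_1\ge2$ and $m$, in that order. Use two independent batches of size $m$; their total size is the $m$ of the proposition.

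From the first batch, compute the sample standard deviation $\hat S$ of the demands. Let $\hat s$ be the dyadic number with $\hat s\le a\hat S<2\hat s$. From the second batch, compute the sample mean $\hat g$ of $(1\{D>0\}-h)(1,X)$. Then $E\hat g=g$ and $\mathrm{Cov}(\hat g)\preceq I/m$. From the second batch, also compute the rule $\tilde L$ of Lemma 9 with $B=4K_1/a$. Define

$$\hat L=\begin{cases}L_{\hat s}+Q\hat g,&\hat s\ge K_1r,\\ \tilde L,&\hat s<K_1r,\end{cases}\qquad Q=K\sum_{s'\in\{\hat s/2,\ \hat s,\ 2\hat s\}}s'\sqrt{q(s')}\,P_{s'}.$$

Fix $\omega$, and let $s$ be the dyadic number with $\omega\in\Omega_s$. Write $q=q(s)$ and $\Lambda=\Lambda(\hat s)$. The monotonicity properties of $q$ give

$$\|L_{\hat s}\|\le\hat s\sqrt{q(\hat s)}\le\Lambda s\sqrt q,\qquad\|Q\|_F\le9K\hat s\sqrt{q(\hat s)}.\tag{12}$$

Let $\Gamma=R(w)-E[R(\hat L)\mid\hat S]$. We compare $\Gamma$ with

$$H=\begin{cases}sq+s\sqrt q\ g^\top P_sg,&s\ge K_1r/2,\\ r,&s<K_1r/2.\end{cases}$$

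Expectations in the three cases below are conditional on $\hat S$.

**Case 1: $\Lambda\le2$ and $\hat s\ge K_1r$.** Here $s\ge K_1r/2$, $q\le2/K_1$, and $Q\succeq Ks\sqrt q\,P_s$. Put $L'=L_{\hat s}-L_s+Q\hat g$. By (10), (12) and $\|Qg\|^2\le\|Q\|_F\,g^\top Qg$,

$$E\|L'\|^2\le C\big(s^2q^{3/2}+Ks\sqrt q\,g^\top Qg+K^2s^2q/m\big).$$

Apply Lemma 7 with $L=L_s$, and subtract the result from (9). Using Lemma 10 and $\sqrt q\,\|L'\|\le\eta sq+\|L'\|^2/(\eta s)$, we get

$$\Gamma\ge c_0sq+g^\top Qg-C\Big(\mathrm{Err}+sq\,d^2+sq^{3/2}+\eta sq+\frac{E\|L'\|^2}{\eta s}\Big).$$

Lemma 11 and $d^2\le g^\top P_sg$ now give

$$\Gamma\ge sq\Big[c_0-C\eta-\frac C\eta\Big(\sqrt q+\frac{K^2}m\Big)\Big]+g^\top Qg\Big[1-\frac{CK\sqrt q}\eta\Big]-\frac C\eta\,s\sqrt q\,g^\top P_sg,$$

where $C$ does not depend on $\eta,K,K_1,m$.

Choose $\eta$ with $C\eta\le c_0/4$, and then $K=2+2C/\eta$. Choose $K_1$ and a lower bound on $m$ so that the two brackets are at least $c_0/2$ and $1/2$. These choices are polynomial in $\rho$, and they give $\Gamma\ge cH$. From now on we absorb $\eta,K,K_1$ into $c$ and $C$.

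**Case 2: $\Lambda\le2$ and $\hat s<K_1r$.** Here $s<2K_1r$, so $S\le Br$ and $H\le Cr$. Lemma 9 gives $\Gamma\ge cH$.

**Case 3: $\Lambda>2$.** We claim that $\Gamma\ge-C\Lambda^4H$. There are four possibilities.

- If $s\ge K_1r/2$ and $\hat s\ge K_1r$, use Lemma 7 with $L=0$. Together with (9), (12), $J\ge0$ and $Q\succeq0$, it gives $\Gamma\ge-\Lambda^4\mathrm{Err}-C\Lambda^2sq$. Lemma 11 gives $\mathrm{Err}\le CH$.
- If $s\ge K_1r/2$ and $\hat s<K_1r$, then $\Gamma\ge-CS$ by Lemma 9. By (6), $2\sqrt q\ge r/s\ge1/(K_1\Lambda)$, so $S\le C\Lambda^2sq$.
- If $s<K_1r/2$ and $\hat s\ge K_1r$, then $\Gamma\ge-r-E\|\hat L\|\ge-r-C\hat s\ge-C\Lambda r$.
- If $s<K_1r/2$ and $\hat s<K_1r$, then $\Gamma\ge0$ by Lemma 9.

**Averaging over $\hat S$.** We have $\Lambda\le2\max\{\hat S/S,\ S/\hat S\}$, and $\Lambda\le2$ whenever $\hat S/S\in[1/2,2]$. Since $(m-1)\hat S^2/S^2\sim\chi^2_{m-1}$, it follows that $P(\Lambda>2)\le C/m$ and $E\Lambda^8\le C$ for $m\ge20$. By Cauchy–Schwarz,

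$$E\,\Gamma\ge(c-C/\sqrt m)\,H\ge cH/2$$

for a suitable $m\le\rho^{O(1)}$.

It remains to bound $R(0)-2R(w)+R(2w)$ by $CH$. This second difference is always at most $r$. When $s\ge K_1r/2$, (9) shows that it equals $J'-2J+\mathcal E'-2\mathcal E$, which is at most $2sq+2\,\mathrm{Err}\le CH$. ∎

## D Proof for Proposition 6

### D.1 Setup

Recenter at an affine rule attaining $\mathrm{AFF}_0$, so that $\int g\,d\pi=0$. Write the cost-blind slope as $\hat\theta=\lambda e$, with $\|e\|=1$. The ETO intercept is optimal for this slope, so we may assume $\lambda>0$. Put

$$x=\lambda/S,\qquad v=u^\top e,\qquad W=\int\min\{x,1\}\,d\pi.$$

Lemma 7 with $L=0$, and the Lipschitz bound on $R$, give

$$\mathrm{ETO}_0-\mathrm{AFF}_0\le\int\big[R((0,\lambda e))-R(0)+g^\top(0,\lambda e)\big]\,d\pi\le C\lambda W.\tag{13}$$

### D.2 Using Cost-Blind Optimality

The first-order condition for (1) in the direction $e$ is

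$$\int\psi\,d\pi=0,\qquad\psi=\frac{v-x}{\sqrt{1-2vx+x^2}}.$$

Let $\gamma=P(\sqrt2\,|Z|>x)$, so that $1-\gamma\le x$ and $\gamma\le2/x^2$. We claim that

$$\psi\le\gamma v-c\min\{x,1\}+C\gamma v^2.\tag{14}$$

If $x\ge3$, then $\psi\le-1/2$ and $\gamma\le2/9$, which suffices. If $x<3$, then $\gamma\ge c$, and (14) is immediate when $|v|\ge1/2$.

In the remaining case, $\psi=v$ at $x=0$, and

$$\partial_x\psi=-(1-v^2)(1-2vx+x^2)^{-3/2}\le-2c\qquad\text{on }[0,3].$$

So $\psi\le v-2cx$. Also $v-\gamma v\le x|v|\le cx+Cv^2$. This proves (14).

By (4), $v\le fv/\phi(\kappa)+C(d^2+v^2)$ and $v^2\le C(d^2+f^2v^2)$. Integrating (14) therefore gives, for some $C_1\le C$,

$$\int\gamma\,\big[fv+C_1(d^2+f^2v^2)\big]\,d\pi\ge cW.\tag{15}$$

### D.3 The Gain from Three Observations

Consider the affine rule

$$\hat L=\eta\lambda\,1\{|D_2-D_3|>\lambda\}\Big[(0,e)+C_1\big(1\{D_1>0\}-h\big)\big(1,(e^\top X_1)e\big)\Big].$$

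At each $\omega$,

$$E[g^\top\hat L]=\eta\lambda\gamma\big[fv+C_1(d^2+f^2v^2)\big],\qquad \frac{E\|\hat L\|^2}S\le C\eta^2\lambda\gamma x\le C\eta^2\lambda\min\{x,1\}.$$

Lemma 7 with $L=0$, and (15), give $\mathrm{AFF}_0-\mathrm{AFF}_3\ge(c\eta-C\eta^2)\lambda W$. Take $\eta=c/(2C)$ and compare with (13). ∎

## E Proofs for Section 4

Taylor's theorem gives, uniformly in $s\ge1$ and $\mu$,

$$\ell(\mu,s)=\phi(\kappa)\Big[s+\frac{(\mu-\kappa s)^2}{2s}\Big]+O(|\mu-\kappa s|^3).\tag{16}$$

### E.1 Proof for Theorem 3

Take $\sigma=1$. Let $\mathbf Z$ be the design matrix including the intercept column, and let $\tilde X=(1,X)$. Given all features, the least squares forecast error is $\mathcal N(0,s_n^2)$, where

$$s_n^2=1+\tilde X^\top(\mathbf Z^\top\mathbf Z)^{-1}\tilde X.$$

The safety stock $\kappa s_n$ therefore costs $\phi(\kappa)Es_n$ at every parameter. The Bayes costs under the priors $\mathcal N(0,tI)$ increase to this value as $t\to\infty$. Hence $M_n=\phi(\kappa)Es_n$.

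By Hotelling's distribution, $s_n^2$ has the law of $(1+1/n)/Y$ with $Y\sim\mathrm{Beta}(\frac{n-p}2,\frac p2)$. Thus

$$Es_n=\sqrt{1+\frac1n}\ \frac{\Gamma(\frac{n-p-1}2)\,\Gamma(\frac n2)}{\Gamma(\frac{n-p}2)\,\Gamma(\frac{n-1}2)}.$$

Put $\gamma_n=p/(2n(n-p))$ and $\bar s_n=(1-p/n)^{-1/2}$. Stirling's expansion gives

$$Es_n=\bar s_n+O(1/n),\qquad M_{n+k}/M_n=1-k\gamma_n+O(n^{-2}).$$

The Beta moments give $E(s_n-\bar s_n)^2=\bar s_n^2\gamma_n(1+o(1))$ and $E|s_n-\bar s_n|^3=O(n^{-3/2})$. By (16), the stated rule costs

$$E\,\ell(\kappa\bar s_{n+k},s_{n+k})=M_{n+k}\big[1+\kappa^2\gamma_n/2+o(1/n)\big].$$

Combining the last two displays proves the theorem. ∎

### E.2 Proof for Proposition 4

(i) Assume $EN<\infty$. Take $p=1$, $\theta_0=0$, $\sigma=1$ and $\theta\sim\mathcal N(0,\lambda)$, with $\lambda\to0$. Then

$$\mathrm{OPT}_0=\phi(\kappa)\,E\sqrt{1+\lambda X^2}=\phi(\kappa)\Big(1+\frac\lambda2-\frac{3\lambda^2}8\Big)+O(\lambda^3).$$

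The posterior variance is $\lambda_N=\lambda/(1+\lambda\sum_{i\le N}X_i^2)$. By symmetry and convexity, the best slope is the posterior mean. Optimizing the intercept in (16), with $s=\sqrt{1+\lambda_NX^2}$, gives

$$E\,\mathrm{AFF}_N=\phi(\kappa)\,E\Big[1+\frac{\lambda_N}2-\frac{3\lambda_N^2}8+\frac{\kappa^2\lambda_N^2}4\Big]+O(\lambda^3).$$

Now $E\lambda_N\ge\lambda-\lambda^2EN$ and $E\lambda_N^2=\lambda^2(1+o(1))$. So

$$E\,\mathrm{AFF}_N-\mathrm{OPT}_0\ge\tfrac12\phi(\kappa)\lambda^2\big(\kappa^2/2-EN+o(1)\big),$$

which is positive for small $\lambda$ if $EN<\kappa^2/2$.

(ii) Since $\kappa\ge1$, we have $h<\phi(\kappa)$. Choose $v\in(h/\phi(\kappa),1)$ and take $p=1$. Let $U(t)$ be $\mathrm{ETO}_0$ for the prior with mass $1-t$ at $\omega_0=(0,0,1)$ and mass $t$ at $\omega_1=(\theta_0,v,\sqrt{1-v^2})$. By the implicit function theorem, $U$ is smooth on $[0,1]$.

Put $d=\tau-\Phi(\kappa-\theta_0)$ and $f=\phi(\kappa-\theta_0)$. The ETO slope is $tv+O(t^2)$, and the intercept is $\kappa+td/\phi(\kappa)+O(t^2)$. Expanding the cost gives

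$$U''(0)=\phi(\kappa)v^2-\frac{d^2}{\phi(\kappa)}-2fv^2.$$

As $\theta_0\to-\infty$, we have $d\to-h$ and $f\to0$. So we can fix $\theta_0$ with $U''(0)>0$.

Let $T$ be the posterior mass of $\omega_1$ after $k$ observations, and let $Y$ be the likelihood ratio of $\omega_1$ to $\omega_0$. Under $\omega_1$, the covariance of $(X,D)$ has eigenvalues $1\pm v<2$. Hence $1<E_{\omega_1}Y=E_{\omega_0}Y^2<\infty$.

We have $ET^j=t\,E_{\omega_1}T^{j-1}$ and $T\le tY/(1-t)$. Also $T/t\to Y$ as $t\to0$. Dominated convergence gives $ET=t$, $ET^2=t^2(E_{\omega_1}Y+o(1))$ and $ET^3=o(t^2)$. Therefore

$$\mathrm{ETO}_k-\mathrm{ETO}_0=E\,U(T)-U(t)=\tfrac12U''(0)\,(E_{\omega_1}Y-1)\,t^2+o(t^2).$$

For small $t$, this gives $\mathrm{ETO}_k>\mathrm{ETO}_0\ge\mathrm{OPT}_0$. ∎
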